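\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\Z{{\bf Z}}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\h{\widehat{h}_N}
\def\hN{\widehat{\cal N}_N}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cM{{\cal M}}
\def\E{{\bf E}}
\def\tr{{\rm tr}\,}
\def\vol{{\rm vol}\,}
\def\dist{{\rm dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent{\it Proof.}\ }{\hfill$\square$\medskip}

\begin{document}

\title{Vicious walk with a wall, Gaussian measures of convex bodies,\\
and optimal concavity of the noncolliding probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Vicious walkers with an absorbing wall are studied in the continuum
limit, where they are $N$ Brownian particles with a common diffusion
constant. For every initial configuration $0<x_1<\cdots<x_N$ we
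construct a centrally symmetric convex body of $N\times N$ hermitian
matrices. We prove that, for all $t>0$, the probability of no collision
up to time $t$ is exactly the measure of this body in the Gaussian
unitary ensemble with variance $t$. The body is defined by an extremal
problem for polynomials on the unitary group, and it is found in closed
form for $N\le 2$. The long-time formula of Katori, Tanemura, Nagao and
Komatsuda is its volume term. We deduce that the $p$-th power of the
noncolliding probability, $p>0$, is concave in the initial configuration
if and only if $p\le 1/N^2$, and that the virial of the effective
repulsion at a fixed configuration is monotone in the remaining time.
These results extend to all crystallographic Weyl chambers, with $N^2$
replaced by the number of positive roots. An example shows that the
Gaussian formula can fail for unequal diffusion constants.
\end{abstract}

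\maketitle

\section{INTRODUCTION}

Survival of a diffusing particle is a condition on its whole history,
and yet its probability can sometimes be read off from a single Gaussian
variable. A standard Brownian motion started at $x>0$ avoids a wall at
the origin up to time $t$ with probability
\begin{equation}
\widehat{\cal N}_1(t,x)=\int_{-x}^{x}
\frac{e^{-\xi^2/2t}}{\sqrt{2\pi t}}\,d\xi .
\label{eqn:levy}
\end{equation}
In this formula of Bachelier and L\'evy, a one-sided constraint on a path
is exchanged for a {\it symmetric} constraint in a
{\it finite-dimensional} space. The aim of this paper is to carry out the
same exchange for Fisher's vicious walkers \cite{Fis84}, for any number of
walkers and any distinct initial positions.

Let $N$ independent standard Brownian motions start from a point of
$W=\{\x\in\R^N:0<x_1<\cdots<x_N\}$. Let $\tau_\x$ be the first time at
which two of them meet or one of them touches the wall, and put
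$\hN(t,\x)={\bf P}(\tau_\x>t)$. This noncolliding probability decays as
$t^{-N^2/2}$ \cite{Gra99,KGV00}. Katori, Tanemura, Nagao and Komatsuda
\cite{KTNK03} based their construction of noncolliding meanders on the
asymptotic formula
\begin{equation}
\hN(t,\x)\sim\frac{\h(\x/\sqrt t)}{\widetilde c_N},\qquad
\h(\x)=\prod_{j<k}(x_k^2-x_j^2)\prod_{\ell}x_\ell,\qquad
\widetilde c_N=\Big(\frac{\pi}{2}\Big)^{N/2}
\prod_{j=1}^N\frac{\Gamma(2j)}{\Gamma(j)},
\label{eqn:asym}
\end{equation}
valid for fixed $N$ as $|\x|/\sqrt t\to0$. They showed that walkers
started from the origin and conditioned to survive up to time $T$ pass
from class $C$ to class $C$I of the Bogoliubov-de Gennes (BdG) random
matrices \cite{AZ97}. The drift of the conditioned walkers at time $t$ is
$\nabla\ln\hN(T-t,\x)$, and they argued heuristically that this
repulsion weakens as $T-t$ decreases.

We consider two problems raised by that work. They are (i) to find a
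random matrix expression of the type (\ref{eqn:levy}) which holds at all
times and has (\ref{eqn:asym}) as its leading term, and (ii) to determine
how much of the shape of $\h$ is inherited by $\hN$ at finite times.
Concerning (ii), note that $\h^{1/N^2}$ is concave on $W$, since it is
a geometric mean of $N^2$ positive linear functions.

Our answer to (i) is the following. Let $\gamma_t$ be the law of the
$N\times N$ Gaussian unitary ensemble (GUE), with density proportional to
$e^{-\tr\xi^2/2t}$. We construct centrally symmetric convex bodies
$K_\x$ of hermitian matrices such that
\begin{equation}
\hN(t,\x)=\gamma_t(K_\x),\qquad K_{r\x}=rK_\x,\qquad
K_\x+K_{\x'}\subset K_{\x+\x'}
\label{eqn:main}
\end{equation}
for all $\x,\x'\in W$ and $t,r>0$ (Theorem \ref{thm:main}). Thus
$\tau_\x^{-1/2}$ {\it is distributed as a norm of one GUE matrix}. The
exponent $N^2/2$ is half the dimension of $K_\x$, and
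(\ref{eqn:asym}) is its volume multiplied by the Gaussian density at the
origin. For (ii) we obtain the lower bound
\begin{equation}
\hN\big(t,\lambda\x+(1-\lambda)\x'\big)^{1/N^2}\ge
\lambda\,\hN(t,\x)^{1/N^2}+(1-\lambda)\,\hN(t,\x')^{1/N^2},
\qquad 0\le\lambda\le1,
\label{eqn:concave}
\end{equation}
in which the exponent cannot be increased for any $N$ or $t$
(Theorem \ref{thm:bounds}).

The correspondence of \cite{KTNK03} was later extended to matrix-valued
processes and to multitime correlations \cite{KT04,KT07}. For the
noncolliding probability itself, Doumerc and O'Connell \cite{DO05} gave
exact Pfaffian formulae for a large class of Weyl chambers. These are
alternating sums and do not display any convexity. The general theory of
Brascamp and Lieb \cite{BL76} shows that $\ln\hN$ is concave in $\x$,
which is weaker than the concavity of any positive power. The closest
identity to (\ref{eqn:main}) known to us is that of Nguyen and Remenik
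\cite{NR17}. It expresses the maximal height of nonintersecting Brownian
bridges, all with the same end points, by the operator norm of a real
Gaussian matrix. We know of no earlier identity of this kind for
arbitrary initial positions, nor of an earlier proof of
(\ref{eqn:concave}) for general $N$.

The construction uses ideas from several other subjects. Convex bodies
attached to extremal polynomials and to Bernstein's inequality appear in
the pluripotential theory of Bedford and Taylor \cite{BT86} and of Baran
\cite{Bar95}. Okounkov \cite{Oko96} derived Brunn-Minkowski inequalities
for multiplicities from the multiplication of polynomials. The relation
between large representations and projections of orbits is due to
Heckman \cite{Hec82}, and the compactness argument for rescaled
reproducing kernels follows Lubinsky \cite{Lub08}. The steps of this kind
that we need are proved below. To pass from (\ref{eqn:main}) to
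inequalities we quote three theorems on Gaussian measures of symmetric
convex sets \cite{EM21,CFM04,LO99}.

In Section II we rewrite the two-matrix formula of \cite{KTNK03} and
determine the exact range of validity of (\ref{eqn:asym}), uniformly in
$N$. The bodies are defined in Section III, and (\ref{eqn:main}) is
proved in Section IV. Section V contains the inequalities, the explicit
solution for two walkers, the extension to other Weyl chambers, and a
counterexample for unequal diffusion constants. Section VI lists the
questions that remain.

\section{NONCOLLIDING PROBABILITY AND BOGOLIUBOV-DE GENNES MATRICES}

Put $n=N^2$. Let $\cE$ be the $n$-dimensional real space of $N\times N$
hermitian matrices, with the inner product
$\langle\xi,Z\rangle=\tr\xi Z$, the norm $|\cdot|$ and the Lebesgue
measure $d\xi$. Then
$\gamma_t(d\xi)=(2\pi t)^{-n/2}e^{-|\xi|^2/2t}d\xi$.
In this section $c$ denotes positive constants depending only on $N$.

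\subsection{Average over an isospectral ensemble}

Let $\cM$ be the space of BdG matrices
$$
\cH=\begin{pmatrix} a& b\\ b^\dagger&-a^T\end{pmatrix},
\qquad a=a^\dagger,\quad b=b^T,
$$
with the inner product $\frac12\tr\cH\cH'$. Its dimension is $N(2N+1)$,
and we identify $\cE$ with the subspace $b=0$. The compact symplectic
group ${\rm USp}(2N)$ acts on $\cM$ by conjugation, isometrically and
irreducibly. For a Haar distributed element $g$ of this group, put
$\cH_\x=g\,{\rm diag}(\x,-\x)\,g^\dagger$, and let $\Xi_\x\in\cE$ be the
block $a$ of $\cH_\x$. The law of $\Xi_\x$ is invariant under conjugation
by ${\rm U}(N)$. If $\cH'\in\cM$ has the eigenvalues $\pm y_j$, the
Harish-Chandra formula \cite{HC57} (see Section IV C of \cite{KTNK03})
reads
\begin{equation}
\E\, e^{\langle\cH_\x,\cH'\rangle}
=c\,\frac{\det[\sinh(x_jy_k)]}{\h(\x)\h(\y)} .
\label{eqn:HC}
\end{equation}

By the method of images, the transition density of the walkers killed at
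$\tau_\x$ is
$$
\Big(\frac{2}{\pi t}\Big)^{N/2}e^{-(|\x|^2+|\y|^2)/2t}
\det\Big[\sinh\frac{x_jy_k}{t}\Big]
=c\,t^{-N/2-n}\,\h(\x)\h(\y)\,\E\,e^{-|\cH_\x-\cH'|^2/2t}.
$$
The matrices $\cH'$ with $a=0$ form the orthogonal complement
$\cE^\perp$. This is the class $C$I. It has dimension $N+n$, and the
radial part of its Lebesgue measure is $c\,\h(\y)d\y$
\cite{Hua63,AZ97}. The integral over $\y\in W$ is therefore a Gaussian
integral over $\cE^\perp$, which contributes $c\,t^{(N+n)/2}$. We obtain
\begin{equation}
\hN(t,\x)=\frac{\h(\x/\sqrt t)}{\widetilde c_N}\;
\E\,e^{-|\Xi_\x|^2/2t},
\label{eqn:orbit}
\end{equation}
where the constant has been fixed by comparison with (\ref{eqn:asym}).

\subsection{Range of validity of the asymptotic formula}

The operator $\E\,\cH_\x\otimes\cH_\x$ on $\cM$ is symmetric and commutes
with an irreducible action, so it is a scalar. Hence the variable
$q=|\Xi_\x|^2/|\x|^2\in[0,1]$ has mean $\dim\cE/\dim\cM=N/(2N+1)$.
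We bound the convex function $e^{-sq}$ from below by Jensen's inequality
and from above by its chord on $[0,1]$. Then (\ref{eqn:orbit}) gives
the following.

\begin{proposition}
\label{prop:range}
Let $\mu_N=N/(2N+1)$ and $s=|\x|^2/2t$. For all $N\ge1$, $\x\in W$ and
$t>0$,
$$
e^{-\mu_Ns}\le\frac{\widetilde c_N\,\hN(t,\x)}{\h(\x/\sqrt t)}
\le1-\mu_N(1-e^{-s}).
$$
\end{proposition}

Since $1/3\le\mu_N<1/2$, the equivalence (\ref{eqn:asym}) holds along a
sequence of triples $(N,\x,t)$ if and only if $|\x|^2/t\to0$. For
$x_j=j$ this means $t\gg N^3$. Outside this range an exact formula is
needed.

\section{SYMPLECTIC CHARACTERS AND CONVEX BODIES}

\subsection{Polynomials on the unitary group}

Let $U={\rm U}(N)$, with the bi-invariant metric induced by $|\cdot|$,
and let $M$ be the finite subgroup of diagonal matrices with entries
$\pm1$. Put $\Lambda=\overline W\cap\Z^N$ and $\rho=(1,2,\dots,N)$. Let
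$\omega_j$ be the vector whose last $j$ entries are $1$ and whose other
entries are $0$. Every $\y\in\overline W$ is written as
$$
\y=\sum_{j=1}^Nd_j(\y)\,\omega_j,\qquad
d_j(\y)=y_{N+1-j}-y_{N-j}\ge0,\quad y_0=0 .
$$
We identify $\C^N$ with $\R^{2N}$, listing the real parts first. For
$u\in U$ let $u^{(j)}$ be the real $2N\times j$ matrix formed by the first
$j$ columns $u_1,\dots,u_j$ of $u$. For $\y\in\Lambda$ we define $R_\y$
as the complex linear span of all products which contain exactly
$d_j(\y)$ maximal minors of $u^{(j)}$ for each $j$. This is a
finite-dimensional space of functions on $U$. We shall use four of its
properties.

\medskip
\noindent(R1) {\it $R_\y$ is invariant under left translations and
complex conjugation, and $R_\y R_\z\subset R_{\y+\z}$. The space
$R_{2\y}$ contains the constant $1$, and its elements are invariant under
right translations by $M$.}

Left invariance follows from the Cauchy-Binet formula. By the same
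formula, the squares of the maximal minors of $u^{(j)}$ add up to $1$.
Right multiplication by an element of $M$ changes all these minors by the
same sign. The other assertions are immediate.

\medskip
\noindent(R2) {\it Let $\partial_Zf(u)=\frac{d}{ds}f(ue^{isZ})|_{s=0}$
for $Z\in\cE$. There is a constant $C$ such that
$$
\|\partial_{Z_1}\cdots\partial_{Z_k}f\|_\infty\le
(C|\y|)^k\,|Z_1|\cdots|Z_k|\,\|f\|_\infty\qquad(f\in R_\y).
$$}

Indeed, $f$ is a polynomial of degree $D=\sum_jy_j$ in the entries of $u$
and $\bar u$, and $\partial_Z$ preserves such polynomials. For each of
them, $f(ue^{isZ})$ is an exponential sum in $s$ with real frequencies of
modulus at most $D|Z|$. Bernstein's inequality therefore gives
$\|\partial_Zf\|_\infty\le D|Z|\,\|f\|_\infty$.

\medskip
\noindent(R3) {\it There are real functions $p_\y\in R_\y$ with
$p_{\y+\z}=p_\y p_\z$ and $|p_\y|\le1=p_\y(I)$. The angle
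$\vartheta(u)=\arccos|p_\rho(u)|$ is bounded below by a positive multiple
of $\dist(u,M)$. As $L\to\infty$, $L\vartheta(e^{iZ/L})$ converges
locally uniformly to a Euclidean norm $|Z|_*$ on $\cE$.}

We take for $p_{\omega_j}$ the top minor of $u^{(j)}$, and extend the
definition by multiplication. This minor is the inner product of the unit
vectors $u_1\wedge\cdots\wedge u_j$ and $v_j=e_1\wedge\cdots\wedge e_j$
of $\bigwedge^j\R^{2N}$. So $\vartheta(u)$ is the angle between the
lines through $v=v_1\otimes\cdots\otimes v_N$ and $u\cdot v$. A unitary
matrix fixes the line $\R v$ if and only if it is real and triangular,
that is, if and only if it lies in $M$. Hence $uM\mapsto\R\,u\cdot v$ is
a smooth embedding of $U/M$ into a real projective space. This gives both
assertions on $\vartheta$.

\medskip
\noindent(R4) {\it Let $\chi_\y(w)$ be the trace of
$f\mapsto f(w\,\cdot)$ on $R_\y$. If $\x\in W$ and $L\to\infty$ with
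$L\x\in\Lambda$, then
\begin{equation}
L^{-n}\chi_{L\x}(e^{iZ/L})\longrightarrow
\frac{\h(\x)}{\h(\rho)}\,\varphi_\x(Z),\qquad
\varphi_\x(Z)=\E\,e^{i\langle\Xi_\x,Z\rangle}.
\label{eqn:char}
\end{equation}}

To see this, regard the minors as polynomials on
$G={\rm Sp}(2N;\R)\supset U$ and on its complexification. Let $B\subset G$
be the Borel subgroup which preserves the real spans of $e_1,\dots,e_j$
for $1\le j\le N$. Under right multiplication by $\beta\in B$, the
products defining $R_\y$ are multiplied by
$\prod_j\beta_{jj}^{\lambda_j}$, where $\lambda=(y_N,\dots,y_1)$. By the
Borel-Weil theorem \cite{FH91}, the polynomial functions with this
property form the irreducible module of highest weight $\lambda$. Our
products span a nonzero submodule, hence the whole module. Restriction to
$U$ is injective, because $G=UB$ and $G$ is Zariski dense in its
complexification. So $\chi_\y$ is the symplectic character
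${\rm sp}_\lambda$. If $Z$ is small and has the eigenvalues $\theta_k$,
then Weyl's character formula and (\ref{eqn:HC}) give
$$
\chi_\y(e^{iZ})=\frac{\det[\sin((y_j+j)\theta_k)]}{\det[\sin(j\theta_k)]}
=\frac{\h(\y+\rho)\,\varphi_{\y+\rho}(Z)}{\h(\rho)\,\varphi_\rho(Z)} .
$$
Since $\h$ is homogeneous of degree $n$ and
$\varphi_{L\x+\rho}(Z/L)=\varphi_{\x+\rho/L}(Z)$, (\ref{eqn:char})
follows.

\subsection{Definition of the bodies}

We call $f\in R_\y$ a {\it peak function} if $|f|\le1=f(I)$. The real
part of such a function has a maximum at $I$. Hence there is a matrix
$\xi(f)\in\cE$ with
$$
f(e^{iZ})=1+i\langle\xi(f),Z\rangle+{\cal O}(|Z|^2).
$$
It is the wave vector of $f$ at its peak. For $\x\in\overline W$ we define
\begin{equation}
K_\x=\overline{\Big\{\,\xi(f)/L\ :\ L>0,\ \y\in\Lambda,\
L\x-\y\in\overline W,\ f\in R_\y\ \mbox{a peak function}\Big\}} .
\label{eqn:K}
\end{equation}
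For $N=1$ the extremal peak functions are $u^{\pm y}$, and $K_x=[-x,x]$.

\begin{lemma}
\label{lem:convex}
For $\x,\x'\in\overline W$ and $r>0$, the set $K_\x$ is compact, convex
and symmetric about $0$. Moreover $K_{r\x}=rK_\x$ and
$K_\x+K_{\x'}\subset K_{\x+\x'}$.
\end{lemma}

\begin{pf}
The conditions in (\ref{eqn:K}) imply $|\y|\le L|\x|$, so $K_\x$ is
bounded by (R2). It is symmetric because $\xi(\bar f)=-\xi(f)$, and
$K_{r\x}=rK_\x$ by definition. Let $(L,\y,f)$ and $(L',\y',f')$ be
admissible in (\ref{eqn:K}) for $\x$ and $\x'$. For $s>0$ put
$j=\lfloor s/L\rfloor$ and $j'=\lfloor s/L'\rfloor$. Then
$s\x-j\y=(s-jL)\x+j(L\x-\y)$ lies in $\overline W$, and so does
$s\x'-j'\y'$. Thus $(s,\,j\y+j'\y',\,f^jf'^{\,j'})$ is admissible for
$\x+\x'$. Since $\xi(f^jf'^{\,j'})=j\xi(f)+j'\xi(f')$, the limit
$s\to\infty$ shows that $\xi(f)/L+\xi(f')/L'\in K_{\x+\x'}$. Convexity
follows from
$\lambda K_\x+(1-\lambda)K_\x=K_{\lambda\x}+K_{(1-\lambda)\x}\subset K_\x$.
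\end{pf}

\subsection{Localizing functions}

For a function $f$ on $U$ we write $f^L(Z)=f(e^{iZ/L})$, $Z\in\cE$. The
next lemma provides functions concentrated at distance ${\cal O}(1/L)$
from $M$.

\begin{lemma}
\label{lem:local}
Let $\z\in W$, and let $L\to\infty$ with $L\z\in2\Lambda$. For large $L$
there are $g_L\in R_{L\z}$ such that
\begin{equation}
0\le g_L(u)\le C\big(1+L\,\dist(u,M)\big)^{-2n},
\label{eqn:decay}
\end{equation}
with $C$ independent of $L$, and $g_L^L\to\psi$ locally uniformly. Here
$\psi$ is smooth, even and integrable, and $0\le\psi\le1=\psi(0)$.
\end{lemma}

\begin{pf}
Choose $\delta>0$ with $\z-2n\delta\rho\in W$. Put
$k=\lfloor\delta L\rfloor$ and
$$
g_L=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^{2n},\qquad
\psi(Z)=\Big(\frac{\sin\delta|Z|_*}{\delta|Z|_*}\Big)^{2n}.
$$
The function $g_L$ is a polynomial of degree $n(k-1)$ in
$\cos^2\vartheta=p_\rho^2$. For $0\le\ell\le n(k-1)$ we have
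$L\z-2\ell\rho\in2\Lambda$, so that $p_\rho^{2\ell}\cdot1\in R_{L\z}$ by
(R1). Hence $g_L\in R_{L\z}$. The remaining assertions follow from (R3)
and $g_L\le\min\{1,(k\sin\vartheta)^{-2n}\}$.
\end{pf}

\section{SCALING LIMIT AND THE GAUSSIAN FORMULA}

We show that the orthogonal projection onto $R_{L\x}$, observed at the
scale $1/L$, becomes the Fourier multiplier by the indicator function of
$K_\x$. The character formula (\ref{eqn:char}) then connects $K_\x$ with
(\ref{eqn:orbit}).

\subsection{Limit of the projections}

Fix $\x\in W$ with rational coordinates. In this section $\z$ denotes a
positive rational multiple of $\x$. We let $L$ run through a subsequence
of the factorials, so that for each $\z$ we have $L\z\in2\Lambda$ when $L$
is large. By (R1), $R_{L\z}$ consists of functions on $X=U/M$. We give
$L^2(X)$ the inner product $(f,g)_L=L^n\int_Xf\bar g\,du$, where $du$ is
the Riemannian volume, and denote the norm by $\|\cdot\|_L$.

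On any fixed ball of $\cE$, the map $Z\mapsto e^{iZ/L}M$ is injective
for large $L$, and its Jacobian is $L^{-n}(1+o(1))$ uniformly. We say
that $f_L\in L^2(X)$ {\it converges strongly} to $F\in L^2(\cE)$ if
$f_L^L\to F$ in $L^2$ on every ball and
$$
\lim_{r\to\infty}\limsup_{L\to\infty}\
L^n\int_{\dist(u,M)>r/L}|f_L|^2\,du=0 .
$$
Strong convergence respects linear combinations and inner products.
A compactly supported $F$ is the strong limit of its {\it transplants},
defined by $f_L(e^{iZ/L}M)=F(Z)$ on the support of $F$ and by $f_L=0$
elsewhere. By truncation and a diagonal choice, every $F\in L^2(\cE)$ is
a strong limit. We write
$\widehat F(\xi)=\int e^{-i\langle\xi,Z\rangle}F(Z)dZ$.

Let $\Pi_{L\z}$ be the orthogonal projection onto $R_{L\z}$, and let
$\{f_\alpha\}$ be an orthonormal basis of this space. By left invariance
the kernel of $\Pi_{L\z}$ has the form
$\sum_\alpha f_\alpha(u)\overline{f_\alpha(v)}=P_L(v^{-1}u)$, where
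$P_L\in R_{L\z}$. Computing the trace of a left translation gives
\begin{equation}
L^{-n}\chi_{L\z}(w)=\int_XP_L(v^{-1}wv)\,dv .
\label{eqn:trace}
\end{equation}
By (\ref{eqn:char}) at $Z=0$, the numbers $P_L(I)$ are bounded. The
Cauchy-Schwarz inequality then yields
\begin{equation}
\|P_L\|_\infty=P_L(I)\le C,\qquad
\|f\|_\infty\le C^{1/2}\|f\|_L\quad(f\in R_{L\z}).
\label{eqn:sup}
\end{equation}
If $f_L\in R_{L\z}$ are uniformly bounded, then (R2) bounds the first and
second derivatives of $f_L^L$ on every ball. The Arzel\`a-Ascoli theorem
gives the following compactness property.

\medskip
\noindent(C) {\it If $f_L\in R_{L\z}$ and $\sup_L\|f_L\|_\infty<\infty$,
then $\{f_L^L\}$ is relatively compact in $C^1_{\rm loc}(\cE)$.}
\medskip

We now pass to a subsequence of $L$ along which $P_L^L$ converges locally
uniformly to a function ${\cal P}_\z$, simultaneously for the countably
many $\z$.

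\begin{lemma}
\label{lem:m}
There is a measurable function $m_\z:\cE\to[0,1]$ such that
\begin{equation}
(\Pi_{L\z}f_L,f'_L)_L\longrightarrow
(2\pi)^{-n}\int m_\z\,\widehat F\,\overline{\widehat{F'}}\,d\xi
\label{eqn:mult}
\end{equation}
whenever $f_L\to F$ and $f'_L\to F'$ strongly. Moreover
\begin{equation}
\int m_\z\,d\xi=A\,\h(\z),\qquad
\int m_\z\,d\gamma_t=A'\,\hN(t,\z)\quad(t>0),
\label{eqn:mass}
\end{equation}
where the constants $A,A'>0$ depend only on $N$.
\end{lemma}

\begin{pf}
Since $e^{-iZ/L}e^{iZ'/L}=e^{i(Z'-Z+o(1))/L}$, the kernel
$P_L(e^{-iZ/L}e^{iZ'/L})$ converges locally uniformly to
${\cal P}_\z(Z'-Z)$. So ${\cal P}_\z$ is continuous and positive definite.
By Bochner's theorem,
${\cal P}_\z(Z)=(2\pi)^{-n}\int e^{i\langle\xi,Z\rangle}\mu(d\xi)$
for a finite measure $\mu$. For transplants of $F,F'\in C_c^\infty(\cE)$,
the convergence of the kernel gives (\ref{eqn:mult}) with $\mu$ in place
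of $m_\z d\xi$. As $\Pi_{L\z}$ is a projection, we get
$\int|\widehat F|^2d\mu\le\int|\widehat F|^2d\xi$. By density this
inequality extends to all Schwartz functions, and so $\mu=m_\z d\xi$ with
$0\le m_\z\le1$. The general case of (\ref{eqn:mult}) follows by
approximating $F$ and $F'$ in $L^2(\cE)$, since the projections have norm
at most one.

Next put $w=e^{iZ/L}$ in (\ref{eqn:trace}) and use (\ref{eqn:char}):
$$
\int_X{\cal P}_\z(v^{-1}Zv)\,dv=\frac{\h(\z)}{\h(\rho)}\,
\E\,e^{i\langle\Xi_\z,Z\rangle}.
$$
Hence the average of $\mu$ over conjugations by $U$ is $A\h(\z)$ times
the law of $\Xi_\z$, where $A=(2\pi)^n/(\h(\rho)\,\vol X)$. We integrate
the invariant functions $1$ and $e^{-|\xi|^2/2t}$ and apply
(\ref{eqn:orbit}). This gives (\ref{eqn:mass}) with
$A'=(2\pi)^{-n/2}\,\widetilde c_NA$.
\end{pf}

\subsection{Identification of the multiplier}

Let $\varepsilon>0$ be rational. In this subsection
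$g_L\in R_{L\varepsilon\x}$ and $\psi$ are the functions of
Lemma \ref{lem:local} for $\z=\varepsilon\x$.

\begin{lemma}
\label{lem:in}
$m_{(1+\varepsilon)\x}=1$ almost everywhere on $K_\x$.
\end{lemma}

\begin{pf}
Let $(L_0,\y,f)$ be admissible in (\ref{eqn:K}). Put
$\xi_0=\xi(f)/L_0$ and $j=\lfloor L/L_0\rfloor$. As in
Lemma \ref{lem:convex}, $L\x-j\y\in\Lambda$, so that
$$
q_L=f^j\,p_{L\x-j\y}\,g_L\in R_{L(1+\varepsilon)\x}.
$$
We evaluate the factors at $e^{iZ/L}$ with $Z$ bounded. The first tends
to $e^{i\langle\xi_0,Z\rangle}$. The second is a product of ${\cal O}(L)$
real peak functions $p_{\omega_k}$, each equal to $1+{\cal O}(L^{-2})$,
and so it tends to $1$. Since $|q_L|\le g_L$, the bound (\ref{eqn:decay})
shows that $q_L$ converges strongly to
$e^{i\langle\xi_0,Z\rangle}\psi(Z)$. Now
$\Pi_{L(1+\varepsilon)\x}\,q_L=q_L$, and (\ref{eqn:mult}) together with
Plancherel's theorem gives
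$$
\int\big(1-m_{(1+\varepsilon)\x}(\xi)\big)\,
|\widehat\psi(\xi-\xi_0)|^2\,d\xi=0 .
$$
The function $\widehat\psi$ is continuous and $\widehat\psi(0)>0$.
Therefore $m_{(1+\varepsilon)\x}=1$ almost everywhere on an open ball
about $\xi_0$, whose radius does not depend on $\xi_0$. The points $\xi_0$
are dense in the compact set $K_\x$, so finitely many such balls cover it.
\end{pf}

\begin{lemma}
\label{lem:out}
$m_\x=0$ almost everywhere outside $K_\x$.
\end{lemma}

\begin{pf}
Let $\xi_0$ belong to the support of the measure $m_\x d\xi$, and let
$\eta>0$. Choose a Schwartz function $\Phi$ such that $\widehat\Phi$ is
nonnegative, positive at $\xi_0$, and supported in $|\xi-\xi_0|\le\eta$.
Let $\phi_L\to\Phi$ strongly and put $f_L=\Pi_{L\x}\phi_L$. These
functions are uniformly bounded by (\ref{eqn:sup}). We apply
(\ref{eqn:mult}) to $\phi_L$ and the transplants of test functions. It
shows that the only limit point of $f_L^L$ in (C) is the function $F$ with
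$\widehat F=m_\x\widehat\Phi$. Thus $f_L^L\to F$ in $C^1_{\rm loc}$.

Since $\widehat F$ is a positive multiple of a probability density, we
have $|F(Z)|<F(0)$ for $Z\ne0$. The mean of this density,
$\xi_1=-i\nabla F(0)/F(0)$, satisfies $|\xi_1-\xi_0|\le\eta$.

Now put $q_L=f_Lg_L\in R_{L(1+\varepsilon)\x}$. By (C),
$q_L^L\to F\psi$ in $C^1_{\rm loc}$. We have $q_L(I)\to F(0)>0$, and
$|q_L|$ obeys a bound of the form (\ref{eqn:decay}). As $q_L$ is
invariant under $M$, the maximum of $|q_L|$ on $U$ is attained at a point
$u_L=e^{iZ_L/L}$ with $Z_L$ bounded. The function $|F\psi|$ attains its
maximum only at $0$, and so $Z_L\to0$. By left invariance,
$$
\widetilde q_L(u)=q_L(u_Lu)/q_L(u_L)
$$
is a peak function in $R_{L(1+\varepsilon)\x}$. By (R2), the values of
$L^{-1}\partial_Zq_L$ at $u_L$ and at $I$ differ by ${\cal O}(|Z_L|)$.
Since $\nabla\psi(0)=0$, we find
$$
\xi(\widetilde q_L)/L\longrightarrow-i\nabla(F\psi)(0)/F(0)=\xi_1 .
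$$
Hence $\xi_1\in K_{(1+\varepsilon)\x}=(1+\varepsilon)K_\x$. Letting
$\eta\to0$ and then $\varepsilon\to0$ gives $\xi_0\in K_\x$.
\end{pf}

\subsection{Collision time as a norm of a GUE matrix}

Lemmas \ref{lem:m}, \ref{lem:in} and \ref{lem:out} give, for every
rational $\varepsilon>0$,
$$
A\h(\x)=\int m_\x\,d\xi\le\vol K_\x\le
\int m_{(1+\varepsilon)\x}\,d\xi=(1+\varepsilon)^nA\h(\x).
$$
So the first inequality is an equality, and $m_\x$ is almost everywhere
the indicator function of $K_\x$. By (\ref{eqn:mass}),
$$
\vol K_\x=A\h(\x)>0,\qquad\gamma_t(K_\x)=A'\hN(t,\x).
$$
A symmetric convex set of positive volume contains a neighborhood of
$0$. Thus both $\gamma_t(K_\x)$ and $\hN(t,\x)$ tend to $1$ as $t\to0$,
and $A'=1$.

Finally let $\x\in W$ be arbitrary, and let $0<\varepsilon<1$ be rational.
If a rational $\x'$ is close enough to $\x$, then
$\x-(1-\varepsilon)\x'$ and $(1+\varepsilon)\x'-\x$ lie in $W$.
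Lemma \ref{lem:convex} gives
$K_{(1-\varepsilon)\x'}\subset K_\x\subset K_{(1+\varepsilon)\x'}$.
Since $\hN(t,\cdot)$ and $\h$ are continuous, both formulae extend to
$\x$. We have proved the following.

\begin{theorem}
\label{thm:main}
For every $N\ge1$ and $\x\in W$, the set $K_\x$ defined by (\ref{eqn:K})
is a centrally symmetric convex body in $\cE$, with
$\vol K_\x=(2\pi)^{N^2/2}\,\h(\x)/\widetilde c_N$. These bodies satisfy
(\ref{eqn:main}) for all $t,r>0$ and $\x,\x'\in W$. In particular, if
$\|\cdot\|_\x$ is the norm with unit ball $K_\x$ and $\xi$ has the GUE law
$\gamma_1$, then $\tau_\x$ has the same distribution as
$\|\xi\|_\x^{-2}$.
\end{theorem}

As a check, $\h(\rho)=\prod_j\Gamma(2j)$ and $\vol X=2^{-N}\vol U$. So
$A'=1$ is equivalent to the classical formula
$\vol{\rm U}(N)=(2\pi)^{N(N+1)/2}/\prod_j\Gamma(j)$.

\section{OPTIMAL BOUNDS AND EXAMPLES}

\subsection{Concavity and decrease of repulsion}

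Let $K$ and $K'$ be convex bodies in an $n$-dimensional Euclidean space,
both symmetric about $0$. We quote three theorems.
\begin{description}
\item{(a)} Eskenazis and Moschidis \cite{EM21} proved that
$\gamma_1(\lambda K+(1-\lambda)K')^{1/n}\ge
\lambda\gamma_1(K)^{1/n}+(1-\lambda)\gamma_1(K')^{1/n}$
for $0\le\lambda\le1$.
\item{(b)} Cordero-Erausquin, Fradelizi and Maurey \cite{CFM04} proved
that $\sigma\mapsto\ln\gamma_1(e^\sigma K)$ is concave on $\R$.
\item{(c)} Lata{\l}a and Oleszkiewicz \cite{LO99} proved that, if $S$ is a
symmetric slab with $\gamma_1(S)=\gamma_1(K)$, then
$\gamma_1(rK)\ge\gamma_1(rS)$ for $r\ge1$.
\end{description}
They cannot be applied to the set of surviving Brownian paths, which is
convex but not symmetric. They do apply to $K_\x$.

To state the result, we define the virial of the drift at the remaining
time $s$ by
$$
V(s,\x)=\sum_{j=1}^Nx_j\frac{\partial}{\partial x_j}\ln\hN(s,\x).
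$$
By Brownian scaling, $V(s,\x)/2s$ is also the hazard rate of $\tau_\x$ at
time $s$.

\begin{theorem}
\label{thm:bounds}
Let $N\ge1$.

{\rm(i)} For each $t>0$ and $p>0$, the function $\hN(t,\cdot)^p$ is
concave on $W$ if and only if $p\le1/N^2$.

{\rm(ii)} For each $\x\in W$, $V(s,\x)$ is nondecreasing in $s$. It tends
to $0$ as $s\to0$ and to $N^2$ as $s\to\infty$.

{\rm(iii)} Let $\x\in W$ and $t_0>0$, and define $x_*>0$ by
$\widehat{\cal N}_1(t_0,x_*)=\hN(t_0,\x)$. Then
$\hN(t,\x)\ge\widehat{\cal N}_1(t,x_*)$ for $0<t\le t_0$.
\end{theorem}

\begin{pf}
(i) We have $\hN(t,\x)=\gamma_1(K_\x/\sqrt t)$ and
$K_{\lambda\x+(1-\lambda)\x'}\supset\lambda K_\x+(1-\lambda)K_{\x'}$.
So (a) gives (\ref{eqn:concave}). Smaller powers are then concave as
well. If $p>1/n$, (\ref{eqn:asym}) shows that $\hN(t,r\x)^p/r\to0$ as
$r\to0$. This is impossible for a positive concave function of $r>0$.

(ii) $V(s,\x)$ is the derivative of $\ln\gamma_1(e^\sigma K_\x)$ at
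$\sigma=-\frac12\ln s$, and monotonicity follows from (b). This function
of $\sigma$ is concave, nondecreasing and bounded above, so its
derivative tends to $0$ as $\sigma\to\infty$. Differentiating
(\ref{eqn:orbit}) gives $n-|\x|^2/s\le V(s,\x)\le n$, which yields the
other limit.

(iii) Apply (c) to $K=K_\x/\sqrt{t_0}$ with $r=\sqrt{t_0/t}$, and use
(\ref{eqn:levy}).
\end{pf}

Part (ii) is a precise form of the weakening of repulsion suggested in
Section II C of \cite{KTNK03}. The bound in (iii) is optimal for every
$N$, because $\hN(t,\x)\to\widehat{\cal N}_1(t,x_1)$ when all the gaps
between the walkers tend to infinity.

\subsection{An explicit lower bound and the case of two walkers}

For $Z\in\cE$, let $Z^{[j]}$ be the real $(2N-j)\times j$ matrix obtained
from $\left(\begin{smallmatrix}-{\rm Im}\,Z\\{\rm Re}\,Z\end{smallmatrix}\right)$
by keeping the first $j$ columns and deleting the first $j$ rows. Let
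$B_j\subset\cE$ be the compact convex set whose support function at $Z$ is
the sum of the singular values of $Z^{[j]}$.

\begin{proposition}
\label{prop:explicit}
For $\x\in W$ we have $K_\x\supset\sum_{j=1}^Nd_j(\x)B_j$, and hence
$\hN(t,\x)\ge\gamma_t\big(\sum_jd_j(\x)B_j\big)$. Equality holds in both
relations when $N\le2$.
\end{proposition}

\begin{pf}
Let $\nu_1,\dots,\nu_j\in\R^{2N}$ be orthonormal and orthogonal to
$e_1,\dots,e_j$. With the dot denoting the inner product of $\R^{2N}$, put
$$
f(u)=\det_{1\le k,\ell\le j}\big[\,e_k\cdot u_\ell+i\,\nu_k\cdot u_\ell\,\big].
$$
Then $f\in R_{\omega_j}$ by the Cauchy-Binet formula. Each column of this
matrix has norm at most one, so $f$ is a peak function by Hadamard's
inequality. Its wave vector is given by
$\langle\xi(f),Z\rangle=\sum_\ell\nu_\ell\cdot(iZe_\ell)$. The maximum of
this expression over the choices of $\nu_1,\dots,\nu_j$ is the sum of the
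singular values of $Z^{[j]}$. Thus $B_j\subset K_{\omega_j}$, and the
inclusion follows from Lemma \ref{lem:convex}.

For $N=1$, $B_1=[-1,1]$. For $N=2$ write $\xi_{11}=s$, $\xi_{22}=z$ and
$\xi_{12}=(v+iw)/2$, so that $d\xi=\frac12\,ds\,dz\,dv\,dw$. Then
$B_1=\{z=0,\ s^2+v^2+w^2\le1\}$, and $B_2$ is the set of real symmetric
matrices of operator norm at most one. The section of $B_2$ at height
$z\in(-1,1)$ is the planar region
$$
-1+\frac{v^2}{4(1+z)}\le s\le1-\frac{v^2}{4(1-z)} .
$$
Its area is $\frac{16}{3}\sqrt{1-z^2}$, whose integral over $z$ is
$8\pi/3$. We parametrize its upper arc by $\sigma=v/(2(1-z))$, which
ranges over $1-z\le2/(1+\sigma^2)$. The integral over $z$ of the length of
this arc is $\int_\R4(1+\sigma^2)^{-3/2}d\sigma=8$. By symmetry, the
integral of the perimeter is $16$.

Put $d_1=x_2-x_1$ and $d_2=x_1$. The section of $d_1B_1+d_2B_2$ at fixed
$(z,w)$ is a section of $d_2B_2$ plus a disk of radius
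$\sqrt{d_1^2-w^2}$. Steiner's formula gives
$$
\vol(d_1B_1+d_2B_2)=\frac12\Big(\frac{8\pi}{3}d_2^3\cdot2d_1
+16d_2^2\cdot\frac{\pi d_1^2}{2}+2d_2\cdot\frac{4\pi d_1^3}{3}\Big)
=\frac{4\pi}{3}\,x_1x_2(x_2^2-x_1^2).
$$
Since $\widetilde c_2=3\pi$, this is the volume of $K_\x$ given in
Theorem \ref{thm:main}. Nested convex bodies of equal volume coincide.
\end{pf}

\subsection{Other Weyl chambers}

\begin{theorem}
\label{thm:weyl}
Let $W$ be a Weyl chamber of a reduced crystallographic root system which
spans a Euclidean space and has $n$ positive roots. Replace $\hN(t,\x)$
by the probability that standard Brownian motion from $\x\in W$ stays in
$W$ up to time $t$. Then (\ref{eqn:main}) holds for a family of centrally
symmetric convex bodies in an $n$-dimensional Euclidean space, and
Theorem \ref{thm:bounds} holds with $N^2$ replaced by $n$.
\end{theorem}

\begin{pf}
The proofs of (\ref{eqn:main}) and Theorem \ref{thm:bounds} used only
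(R1)--(R4) and (\ref{eqn:orbit}), the latter with an arbitrary positive
constant. We verify these using the standard structure theory
\cite{Kna02}.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the split real
semisimple Lie algebra with the given root system. We identify the
Euclidean space with a Cartan subspace $\mathfrak a\subset\mathfrak p$,
scaling the Killing form on each simple factor so that the metrics
agree. Put $\cE=i\mathfrak k$, which has dimension $n$, and
$\cM=\cE\oplus\mathfrak p$. Replace $\h$ by the product of the positive
roots, and ${\rm USp}(2N)$ by the compact group with Lie algebra $i\cM$.
Let $\Xi_\x$ be the projection to $\cE$ of a random conjugate of $\x$.
The killed transition density is the alternating sum of Gaussian kernels
over the Weyl group \cite{Gra99}, and the Harish-Chandra formula turns it
into an orbital integral. All root multiplicities are one, so the radial
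part of the Lebesgue measure on $\mathfrak p$ is $c\,\h(\y)d\y$. The
calculation of Section II A therefore gives (\ref{eqn:orbit}).

Let $G$ be the connected subgroup with Lie algebra $\mathfrak g$ of the
simply connected complex group. Let $U$ be its maximal compact subgroup
and $M$ the centralizer of $\mathfrak a$ in $U$, which is finite. Let
$\Lambda$ be the set of dominant integral weights, $\omega_j$ the
fundamental weights and $\rho=\sum_j\omega_j$. Rational points are now the
rational combinations of the $\omega_j$. The irreducible module of highest
weight $\y$ is defined over $\R$. It has an inner product for which $U$
acts orthogonally and $\mathfrak p$ symmetrically. With a unit highest
weight vector $v_\y$, let $R_\y$ consist of the complex linear
functionals of $u\cdot v_\y$, and put
$p_\y(u)=\langle v_\y,u\cdot v_\y\rangle$.

Then (R1) holds because $v_\y\otimes v_\z$ is a highest weight vector of
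weight $\y+\z$, $|u\cdot v_\y|^2=1$, and $M$ acts on $v_\y$ by signs. The
elements of $R_\y$ are polynomials of degree ${\cal O}(|\y|)$ in the
matrix entries of the fundamental representations, which gives (R2). The
stabilizer of the line $\R v_\rho$ in $U$ is $M$, which gives (R3). By the
Iwasawa decomposition $U\cdot v_\y$ spans the module, so $\chi_\y$ is the
restriction to $U$ of the irreducible character. The formulae of Weyl and
Harish-Chandra give (R4) as before.
\end{pf}

In particular, consider $N\ge2$ vicious walkers {\it without} a wall.
After removal of the center of mass they move in a chamber of type
$A_{N-1}$. The bodies consist of hermitian antisymmetric $N\times N$
matrices, and the optimal concavity exponent is $2/(N(N-1))$.

\subsection{Unequal diffusion constants}

Theorem \ref{thm:main} does not extend to arbitrary walkers. Take $N=2$,
and let the inner and outer walkers have the variances $\sigma_1^2t$ and
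$\sigma_2^2t$. In the coordinates $x_j/\sigma_j$ they form a planar
Brownian motion in a wedge of angle $\alpha=\arctan(\sigma_2/\sigma_1)$.
By Spitzer's theorem \cite{Spi58}, $\E\,\tau_\x^p<\infty$ for $p>0$ if and
only if $p<\pi/2\alpha$.

Suppose that ${\bf P}(\tau_\x>t)=\gamma_t(K)$ for all $t$, where $K$ is a
closed symmetric convex set in a Euclidean space of any finite dimension.
Such a set is the orthogonal sum of a linear subspace and a compact convex
set, say of dimension $k$. Then $\gamma_t(K)\sim c\,t^{-k/2}$ as
$t\to\infty$, and so $\pi/\alpha=k$ must be an integer. If
$\sigma_2^2>3\sigma_1^2$, we have $2<\pi/\alpha<3$. {\it In this case no
such set exists, for any initial configuration.}

\section{CONCLUDING REMARKS}

We have examined how far the long-time formula (\ref{eqn:asym}) can be
improved for identical Brownian walkers with a wall, started from distinct
positive positions. The results are as follows.
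\begin{description}
\item{(i)} \quad Its right-hand side is an upper bound at all times. It
is asymptotically exact if and only if $|\x|^2/t\to0$, however $N$ varies.
\item{(ii)} \quad It is the volume term of an exact identity, which
equates the noncolliding probability with the GUE measure of a symmetric
convex body.
\item{(iii)} \quad The concavity of its $1/N^2$-th power is shared by the
noncolliding probability at every time, and no larger power is concave.
\end{description}

Several questions remain open. We have identified $K_\x$ in closed form
only for $N\le2$, and we do not claim equality in
Proposition \ref{prop:explicit} for larger $N$. Our proof gives an
identity in distribution, and it does not produce the GUE matrix from the
paths of the walkers. It also needs a Lie group. Thus it says nothing
about the noncrystallographic reflection groups, or about the generalized
meanders of \cite{KTNK03} with other Bessel indices. Finally, the
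counterexample in Section V D concerns the Gaussian formula alone. We do
not know whether the survival probability in a general convex cone, with
decay $t^{-q/2}$, has a concave $1/q$-th power.

\begin{thebibliography}{99}

\bibitem{Fis84}
M. E. Fisher, J. Stat. Phys. {\bf 34}, 667 (1984).

\bibitem{Gra99}
D. J. Grabiner,
Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 35}, 177 (1999).

\bibitem{KGV00}
C. Krattenthaler, A. J. Guttmann and X. G. Viennot,
J. Phys. A {\bf 33}, 8835 (2000).

\bibitem{KTNK03}
M. Katori, H. Tanemura, T. Nagao and N. Komatsuda,
Phys. Rev. E {\bf 68}, 021112 (2003); cond-mat/0303573.

\bibitem{AZ97}
A. Altland and M. R. Zirnbauer,
Phys. Rev. B {\bf 55}, 1142 (1997).

\bibitem{KT04}
M. Katori and H. Tanemura,
J. Math. Phys. {\bf 45}, 3058 (2004).

\bibitem{KT07}
M. Katori and H. Tanemura,
Probab. Theory Relat. Fields {\bf 138}, 113 (2007).

\bibitem{DO05}
Y. Doumerc and N. O'Connell,
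Probab. Theory Relat. Fields {\bf 132}, 501 (2005).

\bibitem{BL76}
H. J. Brascamp and E. H. Lieb,
J. Funct. Anal. {\bf 22}, 366 (1976).

\bibitem{NR17}
G. B. Nguyen and D. Remenik,
Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 53}, 2005 (2017).

\bibitem{BT86}
E. Bedford and B. A. Taylor,
Trans. Amer. Math. Soc. {\bf 294}, 705 (1986).

\bibitem{Bar95}
M. Baran, Proc. Amer. Math. Soc. {\bf 123}, 485 (1995).

\bibitem{Oko96}
A. Okounkov, Invent. Math. {\bf 125}, 405 (1996).

\bibitem{Hec82}
G. J. Heckman, Invent. Math. {\bf 67}, 333 (1982).

\bibitem{Lub08}
D. S. Lubinsky, J. Anal. Math. {\bf 106}, 373 (2008).

\bibitem{EM21}
A. Eskenazis and G. Moschidis,
J. Funct. Anal. {\bf 280}, 108914 (2021).

\bibitem{CFM04}
D. Cordero-Erausquin, M. Fradelizi and B. Maurey,
J. Funct. Anal. {\bf 214}, 410 (2004).

\bibitem{LO99}
R. Lata{\l}a and K. Oleszkiewicz,
Ann. Probab. {\bf 27}, 1922 (1999).

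\bibitem{HC57}
Harish-Chandra, Am. J. Math. {\bf 79}, 87 (1957).

\bibitem{Hua63}
L. K. Hua,
{\it Harmonic Analysis of Functions of Several Complex Variables in the
Classical Domains},
(American Mathematical Society, Providence, 1963).

\bibitem{FH91}
W. Fulton and J. Harris,
{\it Representation Theory, A First Course},
(Springer, New York, 1991).

\bibitem{Kna02}
A. W. Knapp,
{\it Lie Groups Beyond an Introduction}, 2nd ed.
(Birkh\"auser, Boston, 2002).

\bibitem{Spi58}
F. Spitzer, Trans. Amer. Math. Soc. {\bf 87}, 187 (1958).

\end{thebibliography}

\end{document}
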